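# Exact Convergence Conditions for Viscosity Iterations in Uniformly Convex Spaces with a Weakly Continuous $p$-Duality Map, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex Banach space whose duality map with gauge $t^{p-1}$, $p\neq2$, is weakly continuous. Let $T$ be a nonexpansive self-mapping of a closed convex subset of $E$, with a fixed point. Assuming only $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we prove that the explicit viscosity iterates are relatively norm compact and cluster only at almost periodic points of $T$. They converge for every contraction and starting point if and only if one scalar recursion tends to zero at each rotation factor of $T$. The proof rests on a uniform weak attraction theorem for the orbits of $T$. An application to common zeros of $m$-accretive operators is given.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$. The mapping $T:K\to K$ is nonexpansive with fixed point set $F(T)\ne\emptyset$, and $f:K\to K$ is a contraction with constant $\kappa<1$. For $1<p<\infty$, the duality map with gauge $t^{p-1}$ is
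$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^p,\ \|x^*\|=\|x\|^{p-1}\}.$$
It is *weakly continuous* if it is single valued and weak-to-weak* sequentially continuous.

Halpern [1], for constant $f$, and Moudafi [2] introduced the algorithm
$$z_0\in K,\qquad z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)Tz_n. \tag{1.1}$$
Halpern's basic conditions on the parameters are
$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.2}$$
His problem is to decide what else is needed for strong convergence. The classical answers restrict the variation of $\{\alpha_n\}$; see [3, 4] and the following result.

**Theorem X** ([5]). *Let $E$ be uniformly smooth and assume (1.2). If $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$, then $\{z_n\}$ converges strongly to a fixed point of $T$.*

The extra restriction can be dropped when $T$ is averaged [6, 7], but not in general [8]. Following Zegeye and Shahzad [9], Qing, Cho and Qin replaced it by a hypothesis on the iterates.

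**Theorem QCQ** ([10]). *Let $E$ be reflexive and strictly convex, with a weakly continuous duality map. Let $A_1,\dots,A_r:K\to E$ be $m$-accretive with a common zero, and let $T=a_0I+\sum_ia_i(I+A_i)^{-1}$, with positive weights of sum one. Assume (1.2), strong convergence of the corresponding implicit algorithm to a common zero, and $\|z_n-Tz_n\|\to0$. Then $\{z_n\}$ converges strongly to that zero.*

For this averaged $T$, the last hypothesis follows from the method of [7]. For general $T$, deciding when it holds is Halpern's problem again. We solve that problem, for each mapping and each parameter sequence satisfying (1.2), under the following assumption.

**(H)** *$E$ is uniformly convex, and $J$ is weakly continuous for some $p\in(1,\infty)\setminus\{2\}$.*

For $p\ne2$, examples are $\ell^p$, the $\ell^p$-sums of smooth finite-dimensional spaces with a common modulus of convexity, the Bergman spaces $A^p$, and their closed subspaces. Uniform convexity is more than is assumed in [10]. The exclusion of $p=2$ is necessary (Remark 3.6).

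Let $\Omega=\Omega(T)$ be the set of $c\in K$ such that $\{T^nc\}_{n\ge0}$ is the restriction of an almost periodic sequence on $\mathbb Z$. Call a unimodular number $\zeta\neq1$ a *rotation factor* of $T$ if $T$ has a nonconstant orbit of the form
$$T^nx=y+\operatorname{Re}(\zeta^nw),\qquad y\in E,\quad w\in E+iE. \tag{1.3}$$
Write $\operatorname{Sp}(T)$ for the set of rotation factors, and define
$$\theta_0(\zeta)=0,\qquad \theta_{n+1}(\zeta)=\alpha_n+(1-\alpha_n)\zeta\,\theta_n(\zeta). \tag{1.4}$$
Under (H) and (1.2) we prove three results.

1. Every orbit of $T$ is weakly asymptotic to an almost periodic orbit, and the attraction to $\Omega$ is uniform (Theorem 3.1).
2. The sequence $\{z_n\}$ is relatively norm compact, with all cluster points in $\Omega$ (Theorem 3.2).
3. It converges strongly for all $f$ and $z_0$ if and only if $\theta_n(\zeta)\to0$ for every $\zeta\in\operatorname{Sp}(T)$ (Theorem 3.3).

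The closest work on orbits known to us concerns finite-dimensional spaces [11], linear contractions [12], or Cesàro means [13]. Our proof borrows the asymptotic affineness of nonexpansive mappings from Bruck [13], Foguel's treatment of weak limits of powers [14], and James's dyadic trees. It also uses the estimate behind the Blum–Hanson property of $\ell^p$ [15, 16].

## 2. Preliminaries

From now on (H) is assumed, and $\Phi(x)=\|x\|^p/p$. Then $J$ is the Gâteaux derivative of $\Phi$, and
$$\Phi(x)+\langle y,Jx\rangle\le\Phi(x+y)\le\Phi(x)+\langle y,J(x+y)\rangle. \tag{2.1}$$

**Lemma 2.1** (cf. [17]). *The map $J$ is weak-to-weak continuous on bounded sets. If a bounded family $\{x_\iota\}$ converges weakly to $v$ along an ultrafilter, then*
$$\lim\|x_\iota-y\|^p=\|v-y\|^p+\lim\|x_\iota-v\|^p,\qquad y\in E. \tag{2.2}$$

*Proof.* In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. Thus weak sequential continuity implies weak continuity on bounded sets. This applies to $J$ and to $x\mapsto\Phi(x+h)-\Phi(x)=\int_0^1\langle h,J(x+th)\rangle dt$. Take $x=x_\iota-v$ and $h=v-y$. ∎

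A linear projection $P$ is an *$L^p$-projection* if $\|z\|^p=\|Pz\|^p+\|z-Pz\|^p$ for all $z$. Every ultrapower $\widetilde E$ of $E$ is uniformly convex. By (2.2), taking weak limits defines an $L^p$-projection $P$ of $\widetilde E$ onto $E$. The same holds for closed subspaces of $E$.

A sequence $a:\mathbb Z\to E$ is *almost periodic* if it is a uniform limit of finite sums $\sum_\zeta\zeta^sw_\zeta$ with $|\zeta|=1$. Its coefficients
$$\hat a(\zeta)=\lim_N\frac1N\sum_{s=0}^{N-1}\zeta^{-s}a(s)$$
exist, and each $w_\zeta$ may be chosen to be a multiple of $\hat a(\zeta)$. If a net of integers $d$ satisfies $\zeta^d\to1$ for all unimodular $\zeta$, then $a(\cdot+d)\to a$ uniformly. Such nets exist with $d\to+\infty$.

**Lemma 2.2** (see [18]). *For $u\in K$, the solution of $q_t=tu+(1-t)Tq_t$ converges strongly to $Qu$ as $t\downarrow0$, where $Q$ is the sunny nonexpansive retraction of $K$ onto $F(T)$.*

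The fixed point $q$ of the contraction $Qf$ is the unique solution in $F(T)$ of
$$\langle f(q)-q,J(y-q)\rangle\le0,\qquad y\in F(T). \tag{2.3}$$

**Lemma 2.3.**

(i) (Jacobs–de Leeuw–Glicksberg; see [19].) *For a linear contraction on a reflexive space $X$, there are closed invariant subspaces with $X=X_r\oplus X_f$. Orbits in $X_r$ are almost periodic, and every orbit in $X_f$ has $0$ as a weak cluster point.*

(ii) (See [20].) *For $p\ne2$, the $L^p$-projections of a Banach space commute and form a complete Boolean algebra, in which monotone nets converge strongly.*

(iii) (Weil; see [21, (9.1)].) *If the powers of one element are dense in a locally compact group, then the group is compact, or it is discrete and infinite cyclic.*

**Lemma 2.4.** *Suppose that $T0=0$. Then $\Omega$ is closed and convex, and $T\Omega=\Omega$. The restriction $T|_\Omega$ extends to a surjective linear isometry $V$ of $X_\Omega=\overline{\operatorname{span}}\,\Omega$. The complexification of $X_\Omega$ is the closed span of eigenvectors of $V$ with eigenvalues in $\operatorname{Sp}(T)\cup\{1\}$.*

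*Proof.* Let $a,a'$ be almost periodic sequences extending two orbits. Translation along a net $d\to+\infty$ as above shows that $a(s)\in K$ and $Ta(s)=a(s+1)$ for all $s\in\mathbb Z$. It also shows that the nonincreasing sequence $\|a(s)-a'(s)\|$ is constant. By strict convexity, convex combinations of $a$ and $a'$ are orbits. Hence $\Omega$ is convex and $T$ is an affine isometry of it onto itself, which gives $V$. Uniform limits preserve almost periodicity, so $\Omega$ is closed.

We have $V\hat a(\zeta)=\zeta\hat a(\zeta)$, and these coefficients span a dense subspace. Suppose that $\zeta\ne1$ and $\hat a(\zeta)\ne0$, and choose $|\beta|=1$ with $\operatorname{Re}(\beta\hat a(\zeta))\ne0$. Averaging $a(s)$ with the nonnegative weights $1+\operatorname{Re}(\beta\zeta^{-s})$ gives $\hat a(1)+\operatorname{Re}(\beta\hat a(\zeta))\in\Omega$. The orbit of this point shows that $\zeta\in\operatorname{Sp}(T)$. ∎

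The next lemma is the only place where $p\neq2$ is used.

**Lemma 2.5.** *Let $W$ be a linear contraction on a closed subspace $X$ of $E$. Every $x\in X$ can be written as $a+b$, where $\{W^na\}$ is almost periodic and $W^nb\rightharpoonup0$.*

*Proof.* Let $b\in X_f$, fix a free ultrafilter on $\mathbb N$, and let $b_s$, $s\in\mathbb Z$, be the weak limit of $W^{n+s}b$. We must show that $b_0=0$.

A finite linear combination $y$ of the $b_s$ is the weak limit of $W^{n-t}x'$ for some $t$ and $x'\in X$. Since $\|W^nx'\|$ converges, (2.2) gives
$$\|y\|^p+\lim\|W^{n-t}x'-y\|^p=\|Wy\|^p+\lim\|W(W^{n-t}x'-y)\|^p.$$
Thus $\|Wy\|=\|y\|$. So $W$ restricts to a surjective isometry $W_1$ of $X_1=\overline{\operatorname{span}}\{b_s\}\subset X_f$. We claim that $W_1^n\to0$ in the weak operator topology as $|n|\to\infty$.

The Boolean algebra of $L^p$-projections of $X_1$ is atomic. Otherwise, for a nonzero $y$ in its atomless part, the images of $y$ under these projections would span a nonatomic $L^p$-space. Such a space fails Opial's condition [22], contrary to (2.2). Hence $X_1$ is an $\ell^p$-sum of subspaces $M$ with no nontrivial $L^p$-projections, and $W_1$ permutes them.

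The claim is clear on a summand with infinitely many images. Suppose then that $W_1^hM=M$ with $h\geq 1$, and put $S=W_1^h|_M$. For any ultrafilter on $\mathbb Z$, the family $(S^n)_n$ defines a surjective isometry $\widetilde S$ of $\widetilde M$. The $L^p$-projection $\widetilde S^{-1}P\widetilde S$ commutes with $P$, so its restriction to $M$ is $0$ or $I$. Accordingly, along the ultrafilter, $S^n$ tends weakly to $0$ or converges strongly to an isometry $S'$. In the latter case $S^{-n}S'\to I$ strongly, so the same alternative forces $S^{-n}$ to converge strongly too.

The nonzero elements of the weak operator closure of $\{S^n\}$ therefore form a group of isometries. This group is locally compact, and by (2.2) its weak and strong operator topologies agree. It is not compact, because $M\subset X_f$. By Lemma 2.3(iii), $0$ is the only cluster point of $S^n$ as $|n|\to\infty$. This proves the claim, and so $b_{-n}\rightharpoonup0$.

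Finally, $\Phi(b_{-n}+tb)-\Phi(b_0+tW^nb)$ is nonnegative and vanishes at $t=0$. Differentiating gives
$$\langle W^nb,Jb_0\rangle=\langle b,Jb_{-n}\rangle\to0.$$
Along the first ultrafilter, the left side tends to $\|b_0\|^p$. ∎

## 3. Main Results

**Theorem 3.1.** *Assume (H). Let $B$ be the intersection of $K$ with a closed ball centered at a fixed point of $T$.*

(i) *For every weakly open set $O\supset\Omega\cap B$ there is an $N$ such that*
$$\#\{n\ge0:T^nx\notin O\}\le N\qquad\text{for all }x\in B.$$

(ii) *For every $x\in K$ there is a point $\Theta x\in\Omega$ with $T^nx-T^n\Theta x\rightharpoonup0$. It satisfies $\|\Theta x-c\|\le\|x-c\|$ for all $c\in\Omega$.*

*Proof.* Let the ball have center $0$ and radius $R$. Let $Z\subset B$ be weakly closed, and suppose that orbits in $B$ can visit $Z$ arbitrarily many times. For (i), it suffices to show that $Z$ meets $\Omega$.

*Step 1. Selection of similar visits.* For $x\in B$ and $k\geq 0$, put $x_s=T^{\max(k+s,0)}x$, $s\in\mathbb Z$. Associate with $(x,k)$ a record consisting of

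- the points $x_s$, in the weak topology;
- the numbers $\|\sum_s\lambda_sx_s\|$, for all finitely supported real sequences $\lambda$;
- the numbers $\zeta^k$, for all unimodular $\zeta$.

Records lie in a compact product space. Hence there is a point $\xi$ of that space with the following property: for each neighborhood $\mathcal O$ of $\xi$ and each $N$, some orbit has $N$ visits to $Z$ with records in $\mathcal O$. Indeed, otherwise a finite subcover would bound the number of visits. By discarding visits from a longer list, we may require the times $k_1<\dots<k_N$ to be at least $N$ and at least $N$ apart. Choose $k_j$ arbitrarily for $j>N$.

Take an ultrafilter containing the tails of the directed set of pairs $\iota=(\mathcal O,N)$. The starting point $x$ and the times $k_j$ depend on $\iota$. In the corresponding ultrapower $\widetilde E$, put
$$w_j(s)=(T^{k_j+s}x)_\iota,\qquad w_j[\lambda]=\sum_s\lambda_sw_j(s).$$
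Then $Pw_j(s)$ and $\|w_j[\lambda]\|$ are independent of $j$, and $v:=Pw_j(0)\in Z$. For $j<l$, we have $k_l-k_j\to\infty$ and $\zeta^{k_l-k_j}\to1$ for all unimodular $\zeta$.

*Step 2. A linear model.* Let $Y=\overline{\operatorname{span}}\{w_1(s):s\in\mathbb Z\}$, and let $C$ be the closed convex hull of $0$ and the $w_1(s)$. There are linear isometries $L_j:Y\to\widetilde E$ with $L_jw_1(s)=w_j(s)$ and $PL_j=P$ on $Y$.

For $j<l$ and $h\in\mathbb Z$, or for $j=l$ and $h\ge0$, the family $G_{jl}^h=(T^{k_l-k_j+h})_\iota$ acts nonexpansively on the ultrapower of $B$. We claim that the shift $w_1(s)\mapsto w_1(s+1)$ extends to a surjective linear isometry $U$ of $Y$, and that
$$G_{jl}^hL_jy=L_lU^hy,\qquad y\in C. \tag{3.1}$$

Let $\sigma$ denote the shift on coefficient sequences. Let $\Lambda_0$ consist of $0$ and the unit sequences, and let $\Lambda_{n+1}$ consist of the midpoints of pairs from $\Lambda_n$. Suppose that $G_{jl}^hw_j[\lambda]=w_l[\sigma^h\lambda]$ on $\Lambda_n$, as is true for $n=0$. Taking $j=1$ and $l=2$, we get
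$$\|w_1[\sigma^h(\lambda-\lambda')]\|\le\|w_1[\lambda-\lambda']\|,\qquad \lambda,\lambda'\in\Lambda_n,\ h\in\mathbb Z.$$
Since $\sigma\Lambda_n=\Lambda_n$, equality holds. By strict convexity, all the $G_{jl}^h$ preserve the corresponding midpoints, which completes the induction. The claim follows by density, since every $w_1[\lambda]$ is a multiple of a difference of two points of $C$.

Put $\mu(y)=\|y-Py\|^p=\|y\|^p-\|Py\|^p$. Nonexpansiveness of $G_{11}^n$ gives
$$\|T^nx'-PU^ny\|^p+\mu(U^ny)\le\|x'-Py\|^p+\mu(y) \tag{3.2}$$
for all $x'\in B$, $y\in C$ and $n\ge0$.

*Step 3. $T$ is affine on $PC$.* Fix $y\in C$. We first show that $\|PUy\|\le\|Py\|$.

For $z,c\in\widetilde E$, let
$$[z,c]=\lim_{t\downarrow0}\frac{\Phi(c)-\Phi(c-tz)}t.$$
This is positively homogeneous and $\|c\|^{p-1}$-Lipschitz in $z$. As $P$ is an $L^p$-projection and $E$ is smooth,
$$[z+e,c]=[z,c]+\langle e,JPc\rangle,\qquad e\in E. \tag{3.3}$$
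For a finite set $\Delta$ of positive integers, put $y_\Delta^\iota=\sum_{j\in\Delta}U^{-k_j}y\in Y$ and
$$\psi_{l,s}(\Delta)=\big[(PU^{k_l+s}y^\iota_\Delta)_\iota,\ L_lU^sy\big].$$
These numbers have two properties.

(a) *$\psi_{l,s}(\Delta)$ is nondecreasing in $(l,s)$, ordered lexicographically.* Let $(l,s)<(l',s')$. For each $\iota$, apply (3.2) with $n=k_{l'}-k_l+s'-s$. Take for $x'$ the $\iota$th coordinate of a representative of $L_lU^sy$ in $B$. In place of $y$ take $tU^{k_l+s}y_\Delta^\iota$, which belongs to $C$ when $0<t|\Delta|\le1$. The terms involving $\mu$ are at most $(t|\Delta|R)^p=o(t)$. Pass to the ultralimit using (3.1), note that $\|L_lU^sy\|=\|L_{l'}U^{s'}y\|$, and let $t\downarrow0$.

(b) *If $l\notin\Delta$, then $\psi_{l,s}(\Delta\cup\{l\})=\psi_{l,s}(\Delta)+\|PU^sy\|^p$.* This is (3.3), because the added term is the constant family $PU^sy$.

Consider adjacent blocks $\Delta^-=\{l-n,\dots,l-1\}$ and $\Delta^+=\{l,\dots,l+n-1\}$. Using (a) and (b), remove the elements of $\Delta^+$ in increasing order with $s=0$, and those of $\Delta^-$ in decreasing order with $s=1$. This gives
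$$\psi_{l,0}(\Delta^+)\le n\|Py\|^p,\qquad \psi_{l,0}(\Delta^-)\ge n\|PUy\|^p.$$

Suppose that $\varepsilon=\|PUy\|^p-\|Py\|^p>0$. Consider the vectors $(U^{-k_j}y)_\iota$, $j\ge1$, in the uniformly convex ultrapower of $Y$. They have norm at most $R$. By the Lipschitz bound, their averages over any two adjacent blocks of equal length are at least $\varepsilon R^{1-p}$ apart. Uniform convexity then shows that doubling the block length reduces the supremum of the norms of the averages by a fixed factor. These suprema tend to zero, which contradicts the separation.

Thus $\mu(Uy)\ge\mu(y)$, and (3.2) with $x'=Py$ and $n=1$ gives $TPy=PUy$. So $T$ maps the convex set $PC\ni0$ affinely into itself. It extends to a linear contraction $W$ of the closed span of $PC$, and $T^nv=W^nv$.

*Step 4. $v\in\Omega$.* Write $v=a+b$ as in Lemma 2.5, and put $\rho=\|w_j(0)-v\|$, which is independent of $j$. Fix $N$ and let $d_j=k_{N+1}-k_j$ for $j\le N$. Nonexpansiveness of $G^0_{j,N+1}$ gives
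$$\|w_{N+1}(0)-(W^{d_j}v)_\iota\|\le\rho. \tag{3.4}$$
By Step 1, $W^{d_j}a\to a$. Also,
$$\Big\|\sum_{j\le N}W^{d_j}b\Big\|\le\Big\|b+\sum_{j<N}W^{d_j-d_N}b\Big\|,$$
and the last sum tends weakly to zero. Induction and (2.2) yield $\lim\|\sum_{j\le N}W^{d_j}b\|^p\le N\|b\|^p$. Averaging (3.4), we obtain
$$(\rho^p+\|b\|^p)^{1/p}=\|w_{N+1}(0)-a\|\le\rho+N^{1/p-1}\|b\|.$$
Letting $N\to\infty$ gives $b=0$. Hence $v\in Z\cap\Omega$, and (i) is proved.

*Step 5. Proof of (ii).* Choose $R$ so that $x\in B$. The continuous convex function $r(c)=\lim\|T^nx-T^nc\|$ attains its minimum on $\Omega\cap B$ at some point $\Theta x$. Along a free ultrafilter, let $T^nx\rightharpoonup v$ and $T^n\Theta x\to v'$. By (i), $v\in\Omega\cap B$, so
$$\|T^nx-v\|\ge r(V^{-n}v)\ge r(\Theta x).$$
Now (2.2) gives $r(\Theta x)^p\ge\|v-v'\|^p+r(\Theta x)^p$, whence $v=v'$. This proves the weak convergence. If $c\in\Omega$ and $T^nc\to c'$ along the ultrafilter, then
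$$\|\Theta x-c\|=\|v-c'\|\le\lim\|T^nx-T^nc\|\le\|x-c\|.\qquad∎$$

We turn to the algorithm. Place a fixed point of $T$ at $0$, and take $R\ge\max\{\|z_0\|,\|f(0)\|/(1-\kappa)\}$ with $R>0$. Then $B$ is invariant under $T$ and $f$, and
$$\|z_n-T^{n-m}z_m\|\le2R\sum_{k=m}^{n-1}\alpha_k,\qquad m\le n. \tag{3.5}$$
For any orbit $c_{k+1}=Tc_k$, inequality (2.1) gives, as in [10],
$$\Phi(z_{k+1}-c_{k+1})\le\big(1-(1-\kappa)\alpha_k\big)\Phi(z_k-c_k)+\alpha_k\langle f(c_k)-c_{k+1},J(z_{k+1}-c_{k+1})\rangle. \tag{3.6}$$
Call $[m,n)$ a *$\delta$-block* if $\delta\le\sum_{k=m}^{n-1}\alpha_k\le2\delta$. Under (1.2), every sufficiently large integer begins a $\delta$-block and ends one.

**Theorem 3.2.** *Assume (H) and (1.2). For every contraction $f$ and every $z_0\in K$, the sequence (1.1) is relatively norm compact, and all its cluster points belong to $\Omega$.*

*Proof.* Let $\mathcal D$ be the family of nonempty norm compact $T$-invariant subsets of $\Omega\cap B$. It is closed under finite unions and covers $\Omega\cap B$. It suffices to show that
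$$\chi:=\inf_{D\in\mathcal D}\limsup_n\operatorname{dist}(z_n,D)=0.$$
Suppose that $\chi>0$. Take $\delta>0$ with $\delta^2+4R\delta<\chi$, and choose $D\in\mathcal D$ with $\limsup\operatorname{dist}(z_n,D)<\chi+\delta^2$.

The sets $D$ and $\Gamma=f(D)-D$ are compact, and closed balls are weakly compact. By Lemma 2.1, each $v\in\Omega\cap B$ therefore has a weakly open neighborhood $O_v$ such that
$$\|x-v\|^p+\|v-c\|^p\le\|x-c\|^p+\delta,\qquad \langle\gamma,J(x+y)\rangle\le\langle\gamma,J(v+y)\rangle+\delta \tag{3.7}$$
for all $x\in O_v\cap B$, $c\in D$, $\gamma\in\Gamma$ and $\|y\|\le3R$. Finitely many $O_{v_i}$ cover $\Omega\cap B$. Let $N$ be the bound of Theorem 3.1 for their union, and let $D'\in\mathcal D$ contain the $v_i$.

There are arbitrarily late $\delta$-blocks $[m,n)$ and points $c\in D$ with
$$\operatorname{dist}(z_n,D\cup D')>\chi-\delta^2,\qquad \|z_m-c\|<\chi+\delta^2.$$
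Put $x_k=T^{k-m}z_m$ and $c_k=T^{k-m}c$ for $m\le k\le n$. Then $\|x_k-c_k\|<\chi+\delta^2$, while (3.5) gives
$$\operatorname{dist}(x_k,D')\ge\operatorname{dist}(x_n,D')\ge\chi-\delta^2-4R\delta.$$
For all but $N$ values of $k$, the point $x_k$ lies in some $O_{v_i}$. The first inequality of (3.7) then gives
$$\|v_i-c_k\|^p\le(\chi+\delta^2)^p-(\chi-\delta^2-4R\delta)^p+\delta=:\beta(\delta)^p.$$
The second, with $y=z_k-x_k-c_k$, gives
$$\langle\gamma,J(z_k-c_k)\rangle\le2R\big(\beta(\delta)+4R\delta\big)^{p-1}+\delta=:\eta(\delta),\qquad\gamma\in\Gamma.$$

Iterate (3.6) over the block. The exceptional indices contribute at most $N(2R)^p\sup_{k\ge m}\alpha_k$, which tends to zero as $m\to\infty$. Hence
$$(\chi-\delta^2)^p\le e^{-(1-\kappa)\delta}(\chi+\delta^2)^p+2p\,\delta\,\eta(\delta).$$
Since $\eta(\delta)\to0$ as $\delta\downarrow0$, the first-order terms give $(1-\kappa)\chi^p\le0$, a contradiction. ∎

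**Theorem 3.3.** *Assume (H) and (1.2). The following are equivalent.*

(i) *The sequence (1.1) converges strongly for every contraction $f$ and every $z_0\in K$.*

(ii) *It converges strongly for every constant $f$ and every $z_0\in K$.*

(iii) *$\theta_n(\zeta)\to0$ for every $\zeta\in\operatorname{Sp}(T)$.*

*In that case the limit is the solution $q$ of (2.3).*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and take an orbit (1.3). By Lemma 2.4, its mean $y$ is a fixed point and $T$ is affine on its closed convex hull. For $f\equiv x$ and $z_0=y$ we therefore have
$$z_n=y+\operatorname{Re}(\theta_n(\zeta)w).$$
If $\zeta=-1$, then $\theta_n$ is real and $\operatorname{Re}w\ne0$. Otherwise $w$ is an eigenvector of a real operator for a nonreal eigenvalue, so $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. In both cases $\theta_n$ converges. Its limit satisfies $\theta=\zeta\theta$, which proves (iii).

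Now assume (iii). Translate so that $q=0$, and put $u=f(0)$ and $g(x)=\langle u,Jx\rangle$. Thus $Qu=0$.

*Step 1. There is a $u'\in X_\Omega$ with $g(c)=\langle u',Jc\rangle$ for all $c\in\Omega$.* Let $M\subset\Omega$ be a finite set containing $0$, with barycenter $o$. For small $t>0$ we have $o+tu\in K$. By Theorem 3.1(ii), $\Theta(o+tu)=o+tu_t$ with $u_t\in X_\Omega$ and $\|u_t\|\le\|u\|$. If $y\in\operatorname{span}M$ is small, then $o-y\in\Omega$, and so
$$\Phi(y)+t\langle u_t,Jy\rangle\le\Phi(y+tu_t)\le\Phi(y+tu)=\Phi(y)+t\langle u,Jy\rangle+o(t).$$
Apply this to $\pm y$ and use homogeneity. A weak cluster point $u_M$ of $u_t$, as $t\downarrow0$, then satisfies $\langle u_M,Jy\rangle=\langle u,Jy\rangle$ on $\operatorname{span}M$. Let $u'$ be a weak cluster point of the bounded net $\{u_M\}$.

Since $V$ is a linear isometry, it follows that
$$g(V^nc)=\langle V^{-n}u',Jc\rangle,\qquad c\in\Omega. \tag{3.8}$$

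*Step 2. The mean $\bar u=\lim_NN^{-1}\sum_{n<N}V^{-n}u'$ satisfies $\langle\bar u,Jc\rangle\le0$ for $c\in\Omega$.* With $q_t$ as in Lemma 2.2, we have $q_t-Tq_t=\frac t{1-t}(u-q_t)$. Hence (2.1) gives
$$\Phi(V^nc-q_t)\ge\Phi(V^{n+1}c-Tq_t)\ge\Phi(V^{n+1}c-q_t)+\frac t{1-t}\langle u-q_t,J(V^{n+1}c-q_t)\rangle.$$
The last pairing therefore has nonpositive Cesàro mean in $n$. Since $q_t\to0$, it tends to $g(V^{n+1}c)$ uniformly in $n$ as $t\downarrow0$. Now use (3.8).

*Step 3. For fixed $\delta$, uniformly over $\delta$-blocks $[m,n)$ as $m\to\infty$,*
$$\Big\|\sum_{k=m}^{n-1}\alpha_k\big(V^{-k-1}u'-\bar u\big)\Big\|\to0. \tag{3.9}$$
By Lemma 2.4 and density, it suffices to check this with $u'$ replaced by an eigenvector with eigenvalue $\zeta\in\operatorname{Sp}(T)\cup\{1\}$. The case $\zeta=1$ is trivial. Otherwise put $\tau_k=\zeta^{-k}\theta_k(\zeta)$. By (1.4) and (iii),
$$\sum_{k=m}^{n-1}\alpha_k\zeta^{-k-1}=\tau_n-\tau_m+\sum_{k=m}^{n-1}\alpha_k\tau_k\to0.$$

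*Step 4. Convergence.* The function $g$ is weakly continuous on the weakly compact set $B$. It thus has a modulus of uniform norm continuity $\omega$ there. By Theorem 3.2 and (3.5), for every sufficiently late $\delta$-block there is a $c\in\Omega\cap B$ with $\|z_k-V^{k-m}c\|\le5R\delta$ for $m\le k\le n$. Combining (3.8), (3.9) and Step 2, we get
$$\sum_{k=m}^{n-1}\alpha_kg(z_{k+1})\le2\delta\,\omega(5R\delta)+o(1)\qquad(m\to\infty).$$
Iterate (3.6) with $c_k=0$. The products that multiply the terms $\alpha_kg(z_{k+1})$ lie in $[1-2\delta,1]$, and $|g|\le R^p$ on $B$. Hence
$$\Phi(z_n)\le e^{-(1-\kappa)\delta}\Phi(z_m)+2\delta\,\omega(5R\delta)+4R^p\delta^2+o(1).$$
Partition a tail of $\mathbb N$ into $\delta$-blocks. Along their endpoints,
$$\limsup\Phi(z_n)\le\frac{2\delta\,\omega(5R\delta)+4R^p\delta^2}{1-e^{-(1-\kappa)\delta}}.$$
Inside a block, $\|z_k\|\le\|z_m\|+4R\delta$. Letting $\delta\downarrow0$ gives $z_n\to0=q$. ∎

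We can now identify the mappings for which Halpern's conditions alone suffice.

**Corollary 3.4.** *Under (H), the following are equivalent.*

(i) *The sequence (1.1) converges strongly for all $f$, all $z_0$ and all parameters satisfying (1.2).*

(ii) *$\operatorname{Sp}(T)=\emptyset$.*

(iii) *$\{T^nx\}$ converges weakly for every $x\in K$.*

*If $E$ contains no isometric Euclidean plane, these conditions hold exactly when every periodic point of $T$ is fixed.*

*Proof.* By Lemma 2.4, (ii) means that $\Omega=F(T)$. By Theorem 3.1(ii), this is equivalent to (iii). Theorem 3.3 shows that (ii) implies (i).

Conversely, given $\zeta\in\operatorname{Sp}(T)$, choose $n_1<n_2<\cdots$ with $\zeta^{n_j}\to1$, and put
$$\alpha_{n_j}=\frac1{j+1},\qquad\alpha_n=0\ \text{ otherwise}. \tag{3.10}$$
Then $\theta_{n_j+1}(\zeta)=(j+1)^{-1}\sum_{i\le j}\zeta^{n_j-n_i}\to1$, so (i) fails.

Finally, if $\zeta$ in (1.3) is not a root of unity, then $\|\operatorname{Re}(e^{it}w)\|$ is constant in $t$, which gives a Euclidean plane (cf. [12]). Without such a plane, all orbits (1.3) are periodic. Periodic points always belong to $\Omega$. ∎

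For example, $\ell^p$ contains no Euclidean plane when $p$ is not an even integer; see [12, Example 2.2]. In the following application, the case of resolvents alone is essentially known [6, 7, 9].

**Corollary 3.5.** *Assume (H) and (1.2). Let $A_1,\dots,A_r$ be $m$-accretive operators with $\overline{D(A_i)}=K$ and with a common zero. Let $T=\sum_{i=1}^ra_iT_i$, with positive weights of sum one. Here each $T_i$ is either $(I+A_i)^{-1}$ or a member $S_i(t_i)$, $t_i>0$, of the semigroup generated by $-A_i$. If a semigroup is used, assume that $E$ contains no Euclidean plane. Then (1.1) converges strongly to a common zero of the $A_i$.*

*Proof.* Let $0$ be a common zero, and let $c\in\Omega(T)$. The norm is constant along the orbit of $c$. By strict convexity, each $T_i$ agrees with $T$ on that orbit, so $c\in\Omega(T_i)$.

If $T_i$ is a resolvent, accretivity gives $\|c\|=\|T_ic\|\le\|(c+T_ic)/2\|$. Thus $T_ic=c$ and $0\in A_ic$.

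If $T_i=S_i(t_i)$, then the maps $S_i(t)$ preserve $\Omega(T_i)$. They are isometric there, being factors of powers of $T_i$, and so extend to linear isometries of its closed span. The function $t\mapsto S_i(t)c$ is almost periodic. A nonzero coefficient $w$ at a frequency $\lambda\ne0$ would make $\|\operatorname{Re}(e^{i\lambda t}w)\|$ constant, producing a Euclidean plane. Hence the function is constant, and again $0\in A_ic$.

Therefore $\Omega(T)=F(T)=\bigcap_iA_i^{-1}(0)$, and Theorem 3.3 applies. ∎

**Remark 3.6.** Theorems 3.1–3.3 fail in $L^p[0,1]$ for every $1<p<\infty$, including Hilbert space. So neither the weak continuity of $J$ nor the condition $p\neq2$ can be omitted from (H).

Indeed, a generic measure-preserving transformation of $[0,1]$ is both weakly mixing and rigid (see [23]). Let $T$ be its composition operator on the subspace $K$ of functions of mean zero. Weak mixing gives $\Omega=\{0\}$ and $\operatorname{Sp}(T)=\emptyset$. Rigidity gives $n_1<n_2<\cdots$ with $T^{n_j}\to I$ strongly. For $f\equiv u\ne0$, $z_0=0$ and the parameters (3.10),
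$$z_{n_j+1}=\frac1{j+1}\sum_{i\le j}T^{n_j-n_i}u\to u\notin\Omega.$$

We do not know whether uniform convexity in (H) can be weakened to reflexivity and strict convexity.
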